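# On Bounding the Gap of Gumbel-Sinkhorn-TopK: A Short Proof and a Necessary Correction via a Fixed Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gumbel-Sinkhorn-TopK (GS-TopK) relaxes TopK selection by perturbing the scores and solving an entropic transport problem. Its main theorem bounds the expected distance from the output to the maximum-a-posteriori (MAP) solution by a noise term plus a temperature term. That theorem is false as printed, so we give a short, self-contained proof of a corrected version. Let $\Delta$ be the gap between the $k$-th and $(k+1)$-th scores, and let $\sigma$ be the noise factor. The correction multiplies the noise term by $\sqrt{\max(1,\Delta/\sigma)}$, and we show that this factor is asymptotically optimal, including its constant. The temperature term keeps its original constant, and neither its logarithmic part nor an exceptional event is needed. The proof splits the perturbed scores at one fixed threshold and never uses the law of their ranking.

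## 1 Introduction

Consider a combinatorial problem with a cardinality budget,

$$\min_{\mathbf x} J(\mathbf x)\qquad s.t.\quad \|\mathbf x\|_0\le k .$$

A one-shot neural solver scores $m$ candidates and keeps the best $k$. For training, the manuscript [GS] replaces the hard selection $\mathbf T^*$ by a random soft selection $\widetilde{\mathbf T}^*$ with noise factor $\sigma$ and temperature $\tau$. Its Theorem 1 bounds the expectation of

$$G=\|\mathbf T^*-\widetilde{\mathbf T}^*\|_F .$$

The argument in [GS] passes through the hard TopK of the perturbed scores. It imports a theorem of Xie et al. (2020), sums over permutations to locate two order statistics, and truncates a divergent integral. This occupies its Eqs. (21)–(85).

We compare $\widetilde{\mathbf T}^*$ with $\mathbf T^*$ directly. The mass missing from the best $k$ items equals the mass placed on the others. Multiplying these two equal sums gives a sum over pairs, and the unknown Sinkhorn normalization can be eliminated from each pair. Our contributions are the following.

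**1)** We prove the corrected bound from three elementary lemmas, for all $m,k,\sigma,\tau$ and all scores (Theorem 1). No result of [GS] or of Xie et al. (2020) is used.

**2)** We show that the printed statement cannot be proved. It has an explicit counterexample, and our correction to its noise term is asymptotically the smallest possible (Theorem 2).

**3)** We recover the printed inequality unchanged at ties and near-ties, the regime for which GS-TopK was designed, provided its logarithms are nonnegative. Without some such proviso it fails there too.

## 2 Related Work

### 2.1 Differentiable TopK

**Transport formulations.** Xie et al. (2020) introduced SOFT-TopK, with an error bound proportional to $\tau/\Delta$. Gumbel noise is added in [GS] to obtain a finite bound at $\Delta=0$. Wang et al. (2023) use Gumbel noise in the same way to bound the violation of the cardinality constraint. We know of no other proof, and no earlier correction, of the bound in [GS] on the gap to the MAP solution.

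**Sigmoid formulations.** The entropic problem is the projection studied by Amos et al. (2019), who show that its solution is a shifted sigmoid. We use their formula and rederive it for completeness.

### 2.2 Gumbel Noise and Margins

**Gumbel noise.** Hard TopK of Gumbel-perturbed scores samples without replacement (Kool et al., 2019). Goldberg et al. (2026) bound the sensitivity of its marginals using thresholds and a bound on the Gumbel density. Both devices also appear below. Our Lemma 3 is a standard monotone likelihood ratio argument.

**Margins.** Soft-to-hard errors are often bounded by integrating a tail bound for a margin; see Rastegar (2026) for top-1 routing. The last step of our Lemma 2 is of this kind. We apply it to pairs on opposite sides of a fixed threshold, for which the tail is quadratic.

## 3 The Proposed Analysis of Gumbel-Sinkhorn-TopK

### 3.1 Preliminary: GS-TopK and the Printed Bound

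Fix $1\le k<m$, real scores $x_1\ge\dots\ge x_m$, and $\sigma,\tau>0$. Write

$$\Delta=x_k-x_{k+1},\qquad d=\Delta/\sigma,\qquad M=\max(\Delta,4\sigma),\qquad S(u)=\frac1{1+e^{-u}} .$$

The perturbed scores are $y_i=x_i-\sigma\log(-\log u_i)$, with $u_i$ independent and uniform on $(0,1)$.

A transport plan is a $2\times m$ matrix with columns $(1-p_i,\,p_i)^\top$, where $p\in[0,1]^m$ and $\sum_ip_i=k$. The MAP plan $\mathbf T^*$ selects items $1,\dots,k$. In case of ties, we label the items so that this is the chosen MAP plan. The GS-TopK output $\widetilde{\mathbf T}^*$ is the plan minimizing

$$\operatorname{tr}(\mathbf T^\top\widetilde{\mathbf D})+\tau\sum_{a,i}\mathbf T_{ai}\log\mathbf T_{ai},\tag{1}$$

where column $i$ of $\widetilde{\mathbf D}$ is $(y_i-x_m,\;x_1-y_i)^\top$. This is the problem solved by Algorithm 1 of [GS]; Eq. (13) there omits the factor $\tau$. From now on, $p$ denotes the second row of $\widetilde{\mathbf T}^*$.

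**Theorem 1 of [GS], as printed.** With probability $1-\epsilon$,

$$\mathbb E\,G\le\sqrt{\frac{4m}{1+e^{d}}}+(\log2)\,m\tau\sum_{i\ne j}\Omega_{ij},\tag{2}$$

where, with $\delta=x_i-x_j$,

$$\Omega_{ij}=\frac{2\sigma L_{ij}+|\delta|\left(\frac\pi2+\arctan\frac{\delta}{2\sigma}\right)}{(1-\epsilon)(\delta^2+4\sigma^2)\left(1+e^{(x_i-x_k)/\sigma}\right)\left(1+e^{(x_{k+1}-x_j)/\sigma}\right)},\qquad L_{ij}=\log\left(\sigma-\frac{|\delta|+2\sigma}{\log(1-\epsilon)}\right).$$

Let $\Omega^0_{ij}$ be $\Omega_{ij}$ with the summand $2\sigma L_{ij}$ and the factor $1-\epsilon$ deleted. Then $0\le\Omega^0_{ij}\le\Omega_{ij}$ whenever $L_{ij}\ge0$. All $L_{ij}$ are nonnegative if, for example, $0<\epsilon\le1-e^{-2\sigma}$.

### 3.2 The Gap between MAP Inference and GS-TopK

Since $\sum_i p_i=k$, the misplaced mass has two expressions:

$$A=\sum_{i\le k}(1-p_i)=\sum_{j>k}p_j.\tag{3}$$

Fix a deterministic threshold $t$. Call an item $i\le k$ *bad* if $y_i\le t$, and an item $j>k$ *bad* if $y_j>t$. Let $B$ be the number of bad items, and define $Z\ge0$ by

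$$Z^2=\sum_{i\le k<j}S\left(\frac{y_j-y_i}{\tau}\right)^2\mathbf 1\{y_j\le t<y_i\}.$$

**Lemma 1 (Gap for One Noise Sample).** *For every $y$ and $t$, we have $G\le2\sqrt A$ and $G\le2\sqrt B+2Z$.*

*Proof sketch:* Remove the bad items from both sums in (3), multiply the sums, and use log-concavity of $S$. The full proof is in Appendix A.1.

**Lemma 2 (Pairs across the Threshold).** *For every $t$, we have $\mathbb EZ^2\le0.29\,k(m-k)\,\tau^2/M^2$.*

*Proof sketch:* Two scores on opposite sides of $t$ are within $h$ of each other only if both are within $h$ of $t$. This has probability of order $h^2$. The full proof is in Appendix A.2.

**Lemma 3 (No Worse than Uniform Selection).** *We have $\mathbb EA\le k(m-k)/m$.*

*Proof sketch:* A higher score receives at least as much mass on average. The full proof is in Appendix A.3.

**Theorem 1.** *For all scores, all $1\le k<m$ and all $\sigma,\tau>0$, both of the following hold:*

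$$\mathbb E\,G\le\sqrt{\frac{4m\max(1,d)}{1+e^{d}}}+\frac{0.54\,m\tau}{\max(\Delta,4\sigma)},\tag{4}$$

$$\mathbb E\,G\le\sqrt{\frac{4m\max(1,d)}{1+e^{d}}}+(\log2)\,m\tau\sum_{i\ne j}\Omega^0_{ij}.\tag{5}$$

*If $d\le\log6$, the first term alone is an upper bound.*

*Proof:* Suppose first that $d\le\log6$. Lemmas 1 and 3 and Jensen's inequality give

$$\mathbb E\,G\le2\sqrt{k(m-k)/m}\le\sqrt m.\tag{6}$$

It remains to check that $1+e^d\le4\max(1,d)$. This holds on $[0,1]$ because $1+e<4$. It holds on $[1,\log6]$ by convexity, because $7<4\log6$.

Now suppose that $R=e^d>6$. Put $b=d/(1+R)<1/e$, and choose $t$ with $\mathbb P(y_{k+1}>t)=b$. Each item $j>k$ is then bad with probability at most $b$. Since $\mathbb P(y_i\le t)=\exp(-e^{(x_i-t)/\sigma})$, each item $i\le k$ is bad with probability at most

$$(1-b)^R\le e^{-bR}=e^b/R\le b.$$

The last step uses $e^b(1+1/R)\le\frac76e^{1/e}<1.7<d$. Hence $\mathbb EB\le mb$. Lemmas 1 and 2, with $k(m-k)\le m^2/4$, give

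$$\mathbb E\,G\le2\sqrt{\mathbb EB}+2\sqrt{\mathbb EZ^2}\le\sqrt{4mb}+0.54\,m\tau/M,$$

which is (4). In this range, two summands already give $\sum_{i\ne j}\Omega^0_{ij}\ge\pi/(4M)$, as computed in Appendix A.4. Since $(\pi\log2)/4>0.54$, (5) follows. $\square$

**Remarks.** Suppose that all $L_{ij}\ge0$. Then (5) implies (2) with the single change $4m\to4m\max(1,d)$, and no event is discarded. Moreover, (6) proves (2) exactly as printed whenever

$$1+e^d\le \frac{m^2}{k(m-k)}.$$

This range always contains $0\le\Delta\le\sigma\log3$.

## 4 Counterexamples and Discussion

### 4.1 Two-Level Instances

Take $x_1=\dots=x_k=d\sigma$ and $x_{k+1}=\dots=x_m=0$. For $b\in(0,1)$, choose $t$ with $\mathbb P(y_m>t)=b$. With $R=e^d$, the numbers of bad items in the two groups are

$$U\sim\operatorname{Bin}\left(k,(1-b)^R\right),\qquad V\sim\operatorname{Bin}(m-k,\,b).$$

Let $N$ count the items $j>k$ among the $k$ largest perturbed scores. If at most $k$ perturbed scores exceed $t$, all of those are selected, so $N\ge V$. Otherwise no item at or below $t$ is selected, so $N\ge U$.

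The entropy in (1) is bounded. So, as $\tau\to0$, every limit point of $\widetilde{\mathbf T}^*$ minimizes the linear cost. Almost surely the $y_i$ are distinct, and the only such minimizer is the hard TopK plan of $y$. It differs from $\mathbf T^*$ in $2N$ columns. Therefore

$$\lim_{\tau\to0}G=2\sqrt N\ge2\sqrt{\min(U,V)}\qquad\text{almost surely}.\tag{7}$$

The second term of (2) vanishes in this limit.

### 4.2 Results

**An explicit counterexample.** Take $k=10^5$, $m=2k$, $R=99$ and $b=0.03$. Any $\sigma$ works; with $\sigma=0.15$, as in the experiments of [GS], the scores lie in $[0,1]$.

We have $\mathbb EV=3000$ and $\operatorname{Var}V<3000$. Since $0.97^{99}>0.04$, we also have $\mathbb EU>4000$, and $\operatorname{Var}U\le25000$. Chebyshev's inequality gives

$$\mathbb P\left(\min(U,V)<2500\right)\le\frac{3000}{500^2}+\frac{25000}{1500^2}<0.03 .$$

By (7) and bounded convergence, $\lim_{\tau\to0}\mathbb E\,G\ge97$. The right side of (2) tends to $\sqrt{8000}<90$. Thus (2) fails for all small $\tau$.

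**Theorem 2 (The Correction Is Sharp).** *Fix $c,\eta\in(0,1)$ and $\sigma>0$. For every sufficiently large $d$, there is an instance with $\Delta=d\sigma$ such that, for all sufficiently small $\tau$,*

$$\mathbb P\left(G>c\sqrt{\frac{4md}{1+e^d}}\right)\ge1-\eta .$$

*Proof:* Fix $a\in(c,1)$. Use a two-level instance with $b=ad/(1+R)$ and $m-k=\lfloor am\rfloor$. As $d\to\infty$ we have $(1-b)^R=e^{-ad+o(1)}$, while $b\le de^{-d}$. So $(1-a)(1-b)^R\ge ab$ for all large $d$.

Fix such a $d$. By the law of large numbers, as $m\to\infty$,

$$\frac{\min(U,V)}m\to ab=\frac{a^2d}{1+R}>\frac{c^2d}{1+R}\qquad\text{in probability}.$$

Take $m$ large, and then take $\tau$ small using (7). $\square$

The qualifier "with probability $1-\epsilon$" cannot rescue (2). For any event $H$ of probability at least $1-\epsilon$, these instances satisfy

$$\mathbb E[G\mid H]\ge\mathbb E[G\mathbf 1_H]\ge(1-\epsilon-\eta)\,c\sqrt d\,\sqrt{\frac{4m}{1+e^d}} .$$

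For fixed $\epsilon<1$ and $\eta<1-\epsilon$, the factor in front of the printed noise term is unbounded in $d$.

**Further Discussions.** The counterexample also refutes Lemma 1 of [GS]. The proof of that lemma compares each item with $y_k$ or $y_{k+1}$. Selection, however, is decided by the $k$-th largest perturbed score, which need not be either of them.

The logarithms cause a separate failure. If all scores are equal, then $\Omega_{ij}=L_{ij}/(8(1-\epsilon)\sigma)$. For fixed $\epsilon$ this tends to $-\infty$ as $\sigma\to0$, so the right side of (2) becomes negative. The cause is a stray factor $\sigma^2$ inside the logarithm in Eq. (67) of [GS]. Removing it replaces $L_{ij}$ by $L_{ij}-\log\sigma>0$. The temperature term in (5) is at most this repaired term for every $\epsilon\in(0,1)$.

Our proof bypasses Lemma 2 of [GS], which concerns the distance to the perturbed hard selection, and we make no claim about it.

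## Reproducibility Statement

All proofs are contained in Sections 3 and 4 and Appendix A. No step relies on simulation, and the numerical constants can be checked by hand.

## References

[GS] *On Learning to Solve Cardinality Constrained Combinatorial Optimization in One-Shot: A Re-parameterization Approach via Gumbel-Sinkhorn-TopK.* Manuscript.

B. Amos, V. Koltun, J. Z. Kolter. The limited multi-label projection layer. arXiv:1906.08707, 2019.

A. Goldberg, G. Fanti, N. B. Shah. Smooth partial lotteries for stable randomized selection. arXiv:2605.20069, 2026.

W. Kool, H. van Hoof, M. Welling. Stochastic beams and where to find them: The Gumbel-Top-k trick for sampling sequences without replacement. ICML, 2019.

R. Rastegar. Soft-to-hard routing in sparse mixture-of-experts models. arXiv:2605.02124, 2026.

R. Wang, L. Shen, Y. Chen, X. Yang, D. Tao, J. Yan. Towards one-shot neural combinatorial solvers: Theoretical and empirical notes on the cardinality-constrained case. ICLR, 2023.

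Y. Xie, H. Dai, M. Chen, B. Dai, T. Zhao, H. Zha, W. Wei, T. Pfister. Differentiable top-k with optimal transport. NeurIPS, 2020.

## A Proof of Theorems

Dividing the scores, $\sigma$ and $\tau$ by a common positive constant changes none of $p$, $d$, $\tau/M$ and $\tau\Omega^0_{ij}$. We therefore set $\sigma=1$, rescaling $t$ likewise. Then $\Delta=d$ and $M=\max(d,4)$. The variables $y_i-x_i$ are independent with density

$$f(z)=e^{-z}\exp(-e^{-z})\le\min(1/e,\;e^{-z}).$$

### A.1 Proof of Lemma 1

Up to a constant, the objective (1) equals

$$-2\sum_ip_iy_i+\tau\sum_i\left[p_i\log p_i+(1-p_i)\log(1-p_i)\right].$$

It is strictly convex. At a feasible point with a coordinate in $\{0,1\}$, its slope towards $(k/m,\dots,k/m)$ is $-\infty$. So the minimizer lies in $(0,1)^m$, and a Lagrange multiplier for $\sum_i p_i=k$ gives

$$p_i=S\left(2(y_i-\lambda)/\tau\right)\quad\text{for some }\lambda=\lambda(y).\tag{8}$$

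Now $1-S(u)=S(-u)$, and $\log S$ is concave. Hence $\lambda$ drops out of each pair:

$$(1-p_i)\,p_j=S\left(\frac{2(\lambda-y_i)}\tau\right)S\left(\frac{2(y_j-\lambda)}\tau\right)\le S\left(\frac{y_j-y_i}\tau\right)^2.\tag{9}$$

Removing the bad items lowers each sum in (3) by at most $B$. If $A>B$, multiplying the two remaining sums and applying (9) gives $(A-B)^2\le Z^2$. So in all cases $A\le B+Z$.

Each sum in (3) has terms in $[0,1]$ and total $A$. Therefore

$$G^2=2\sum_{i\le k}(1-p_i)^2+2\sum_{j>k}p_j^2\le4\min(A,A^2).$$

That is, $G\le2\psi(A)$ with $\psi(v)=\min(\sqrt v,v)$, which proves the first claim. The function $\psi$ is increasing and concave with $\psi(0)=0$, and so it is subadditive. Thus

$$G\le2\psi(B)+2\psi(Z)\le2\sqrt B+2Z.\qquad\square$$

### A.2 Proof of Lemma 2

Fix $i\le k<j$. We claim that for all $h>0$,

$$F(h):=\mathbb P(y_j\le t<y_i\le y_j+h)\le1.1\,h^2/M^2.\tag{10}$$

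**Case $d\le4$.** The event is a triangle of area $h^2/2$ in the $(y_i,y_j)$ plane, and the joint density is at most $e^{-2}$. So $F(h)\le h^2/(2e^2)\le1.1\,h^2/16$.

**Case $d>4$.** We show that $F(h)\le h^2/d^2$, which is trivial unless $h<d$. Restricted to the event $y_j\le t<y_i$, the difference $w=y_i-y_j>0$ has density

$$\int_{t-x_i}^{t-x_i+w}f(z)\,f(z+x_i-x_j-w)\,dz\le e^{w-d}\int_{t-x_i}^{t-x_i+w}e^{-z}f(z)\,dz\le e^{w-d}\min(1,w)=:\varphi(w).$$

The first step uses $f(z)\le e^{-z}$ and $x_i-x_j\ge d$. For the second, substitute $v=e^{-z}$. Then $e^{-z}f(z)=v^2e^{-v}\le1$, and its integral over all $z$ is $\int_0^\infty ve^{-v}dv=1$.

The ratio $\varphi(w)/w$ is nondecreasing. With $s=h/d<1$ we thus have $\varphi(sw)\le s\varphi(w)$, and

$$F(h)\le\int_0^h\varphi(w)\,dw=s\int_0^d\varphi(sw)\,dw\le s^2\int_0^de^{w-d}\,dw\le s^2.$$

This proves (10).

Put $q(h)=S(-h/\tau)^2$, which decreases to $0$ exponentially fast. By Fubini's theorem, (10) and integration by parts,

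$$\mathbb E\left[q(y_i-y_j)\mathbf 1\{y_j\le t<y_i\}\right]=\int_0^\infty F(h)\,(-q'(h))\,dh\le\frac{2.2\,\tau^2}{M^2}\int_0^\infty u\,S(-u)^2\,du .$$

We have $S(-u)^2=S(-u)-S'(u)$, together with the standard integrals $\int_0^\infty uS(-u)\,du=\pi^2/12$ and $\int_0^\infty uS'(u)\,du=\log2$. So the last integral equals $\pi^2/12-\log2<0.13$. Summing over the $k(m-k)$ pairs proves the lemma. $\square$

### A.3 Proof of Lemma 3

Let $i<j$, and consider a vector $y$ with $y_i>y_j$. By (8), $p_i-p_j>0$. Swapping $y_i$ and $y_j$ negates this difference, by uniqueness of the minimizer. The density at $y$, divided by the density at the swapped vector, is

$$\frac{f(y_i-x_i)f(y_j-x_j)}{f(y_j-x_i)f(y_i-x_j)}=\exp\left((e^{x_i}-e^{x_j})(e^{-y_j}-e^{-y_i})\right)\ge1 .$$

Hence $\mathbb Ep_i\ge\mathbb Ep_j$. The numbers $\mathbb Ep_1\ge\dots\ge\mathbb Ep_m$ sum to $k$, so the last $m-k$ of them sum to at most $(m-k)k/m$. $\square$

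### A.4 Remarks w.r.t. the Printed Temperature Term

This calculation only serves to pass from (4) to (5). Let $d>\log6$ and $\theta=\arctan(2/d)=\frac\pi2-\arctan\frac d2$. All $\Omega^0_{ij}$ are nonnegative, and

$$\Omega^0_{k,k+1}+\Omega^0_{k+1,k}=\frac d{d^2+4}\left(\frac{\pi-\theta}4+\frac\theta{(1+e^{-d})^2}\right)\ge\frac d{d^2+4}\left(\frac\pi4+0.48\arctan\frac2d\right),$$

because $\frac{36}{49}-\frac14>0.48$.

For $1\le d\le4$, both factors on the right are at least their values at $d=4$. We may therefore replace $d$ by $M$. With $r=2/M\le\frac12$,

$$0.48\arctan r\ge0.48\left(r-\frac{r^3}3\right)\ge0.44\,r\ge\frac\pi4r^2 .$$

Consequently

$$\sum_{i\ne j}\Omega^0_{ij}\ge\frac1{M(1+r^2)}\cdot\frac\pi4(1+r^2)=\frac\pi{4M}.\qquad\square$$
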